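# A Sharp Residual Floor and Clearing-Time Bias for Lipschitz-Bounded Event-Structured PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical clearing time (CCT) separates the faults that a power system survives from those that break synchronism. Event-structured physics-informed neural networks (ES-PINNs) estimate it from a learned trajectory family, and a recent theorem bounds their CCT error by their physics residual. We determine how small that residual can be and what the best surrogates predict.

We consider swing systems of any size in which the fault-on trajectory transversally crosses the stable manifold of a saddle with one unstable eigenvalue $\lambda$. Earlier clearing recovers, later clearing loses synchronism, and both lead to hyperbolic attractors. Let the surrogate be $L$-Lipschitz in the clearing time on a horizon $T$, and put $S=T-\lambda^{-1}\log L$.

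For $1\ll S\ll L$, every hard-chained surrogate has residual at least of order $S/L$. We find the sharp constant for the post-clearing residual and attain it with ES-PINNs of unrestricted width. If also $S^{3/2}\ll L$ and supervision uses a fixed finite set of noncritical clearing times, every asymptotic minimizer of the integrated mean-square objective has CCT error
$$(V_- -V_+)\frac{S}{2L}+o(S/L).$$
Here $V_-$ and $V_+$ are the peak speeds on the recovering and desynchronizing branches of the saddle. Two-machine examples show that this bias can be conservative or unsafe.

## 1 Introduction

A transient-stability study decides whether generators remain in step after a fault is applied and removed. The answer changes at the CCT. Hao, Hu, Zhong, and Wang (2026) learn the trajectories for all clearing times at once, using one network for each phase and chaining the phases exactly. Their Theorem 1 converts the phase-wise residuals into a CCT error bound. It leaves open which residuals are achievable, and whether a well-trained surrogate really has a CCT error comparable to its residual.

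We answer both questions for surrogates with a bounded Lipschitz constant in the clearing time. The obstacle is a further event that exact chaining does not represent. A nearly critical trajectory waits near a saddle and then departs toward recovery or toward loss of synchronism.

A continuous surrogate with small residual must pass through essentially every departure time up to the horizon. Its Lipschitz bound limits how quickly it can do so. It therefore delays a whole window of clearing times, and each delayed trajectory costs a residual proportional to its distance from the true CCT. Minimizing the loss centers this window on the true CCT. The learned CCT, however, lies where the stable and unstable parts of the window meet, and these parts can have different widths.

Under the controlling-saddle assumptions of Section 2, we make four contributions. **(i)** We prove an architecture-independent residual floor. In the long-horizon regime (2), with negligible fault-on residual, we find the exact leading-order trade-off between residual and CCT error. **(ii)** We construct ES-PINNs that attain this trade-off. **(iii)** Under one further growth condition on $L$, and with fixed finite supervision, we compute the least mean-square loss and the CCT bias of all asymptotic minimizers. The leading bias is the same for all faults and loss weights that share the post-clearing system and saddle. **(iv)** We verify the assumptions for two machines and exhibit both signs of the bias.

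### 1.1 Related Work

PINNs penalize the residual of the governing equation (Raissi, Perdikaris, and Karniadakis 2019). Residual-based error estimates, such as those of Hillebrecht and Unger (2022) and Hao et al. (2026), take the residual as given. The closest observation is due to Rohrhofer et al. (2023). They found empirically that single-trajectory PINNs are drawn to unstable fixed points, and that on long horizons these predictions can have lower loss than a network fitted to the correct solution. We prove that such lingering is unavoidable for Lipschitz trajectory families, and we compute its cost and its effect on the boundary. Combining connectedness with a Lipschitz bound is also the idea behind lower bounds for generative models of multimodal distributions (Salmona et al. 2022).

Within power systems, the description of a stability boundary by stable manifolds of saddles is classical (Chiang, Hirsch, and Wu 1988). Fisher (2025) characterizes the recovery boundary through the divergence of exact trajectory sensitivities, and Lemma A.4 is an estimate of that kind. Lemma A.1 uses the standard adjoint pairing of Melnikov theory (Palmer 1984). The new steps are the delay-window bound, the matching construction, and the resulting bias formula.

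## 2 Problem Setup

In each phase the $n_g$ generators obey
$$
\dot\delta=\omega_b(\omega-\omega_0),\qquad
2H\dot\omega=P_m-P_e(\delta)-D(\omega-\omega_0),
$$
where $P_{e,i}=\sum_jE_iE_j|Y_{ij}|\cos(\delta_i-\delta_j-\angle Y_{ij})$. We subtract the mean angle from the state $x=(\delta,\omega)$, since it affects neither the remaining dynamics nor the separation
$$d(x)=\max_{i<j}|\delta_i-\delta_j|.$$
The fault-on field $f_2$ and the post-clearing field $f=f_3$ are smooth, with bounded first and second derivatives. Residuals are measured in the norm $|x|^2=\lambda_\delta\sum_i\delta_i^2+\lambda_\omega\sum_i\omega_i^2$, with fixed positive loss weights. Lipschitz bounds use an arbitrary fixed norm $\|\cdot\|$.

The fault severity is fixed except in Corollary 4. Let $\gamma$ be the fault-on trajectory, with $\gamma(t_f)=x_0$, and let $\Phi_t$ be the flow of $f$. Clearing at time $s\in\mathcal T=[s_0,s_1]$ gives $x(t;s)=\Phi_{t-s}\gamma(s)$ for $t\ge s$. We place the time origin at the critical clearing instant, so that $t_f<s_0<0<s_1<T$.

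**(A1) Controlling saddle.** The trajectory $x^*(t)=\Phi_t\gamma(0)$ converges to a hyperbolic equilibrium $p$ with a one-dimensional unstable manifold and unstable eigenvalue $\lambda$. At time $0$, $\gamma$ is transverse to the stable manifold of $p$.

Let $u_-(t)$ and $u_+(t)$ be the branches of the unstable manifold that are followed after slightly early and slightly late clearing.

**(A2) Recovery.** The branch $u_-$ and all trajectories with $s<0$ converge to a hyperbolic sink $x_{\rm s}$. The separation is below the threshold $\Delta_{\max}$ at $p$, at $x_{\rm s}$, along $u_-$, and along every trajectory with $s\le0$, including its fault-on part.

**(A3) Loss of synchronism.** The branch $u_+$ and each trajectory with $s>0$ reach $d>\Delta_{\max}$. With angle differences taken modulo $2\pi$, each converges to a hyperbolic sink or a hyperbolic attracting periodic orbit.

The infinite-horizon CCT is thus $0$. The CCT on horizon $T$ is $O(e^{-\lambda T})$, as noted after Lemma A.4.

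Define the peak branch speeds
$$V_\pm=\sup_{t\in\mathbb R}\|f(u_\pm(t))\|\in(0,\infty).$$
Let $\psi$ be the solution of $\dot\psi=-Df(x^*(t))^*\psi$ that decays as $t\to\infty$. It is normal to the stable manifold, so (A1) allows the normalization $\langle\psi(0),f_2(\gamma(0))\rangle=1$. Put
$$\kappa=\sup_{t\ge0}|\psi(t)|,\qquad \chi^2=\int_0^\infty|\psi(t)|^2\,dt.$$

## 3 Lipschitz-Bounded Event-Structured Surrogates

A *hard-chained surrogate* is a pair of $C^1$ maps $\hat\gamma(t)$, for $t_f\le t\le s_1$, and $y(t,s)$, for $s\in\mathcal T$ and $s\le t\le T$, such that
$$\hat\gamma(t_f)=x_0,\qquad y(s,s)=\hat\gamma(s).$$
It is *admissible* if $\|\partial_sy\|\le L$. Its residuals are $r_2=\dot{\hat\gamma}-f_2(\hat\gamma)$ and $r_3=\partial_ty-f(y)$. The error bound of Hao et al. uses
$$\mathcal R_2=\int_{t_f}^{s_1}|r_2|\,dt,\qquad
\mathcal R_3=\sup_{s\in\mathcal T}\int_s^T|r_3(t,s)|\,dt.$$
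Up to normalization, the integrated form of their training objective is
$$
\mathcal J=\mathcal L_{\rm data}+\lambda_{\rm on}\int_{t_f}^{s_1}|r_2|^2dt+\int_{\mathcal T}\int_s^T|r_3|^2\,dt\,ds.
$$
We allow any $\lambda_{\rm on}\ge1$. The data term is any finite, nonnegatively weighted sum of squared trajectory errors at a fixed finite set of nonzero clearing times. These weights may depend on $T$ and $L$.

An *ES-PINN* is a hard-chained surrogate whose phases $q=2,3$ have the Taylor-gated form
$$
x_{\rm bd}+g_qA_q+(1-g_q)(\Pi_q-x_{\rm bd}),\qquad g_q=1-e^{-(\sigma/\ell_q)^2}. \tag{1}
$$
Here $\sigma$ is the time since the event, $x_{\rm bd}$ is the chained state, and $\ell_q>0$ is fixed. The polynomial $\Pi_q$ is the Taylor expansion of the exact flow from $x_{\rm bd}$, cubic in $\delta$ and quadratic in $\omega$. The correction $A_q$ is a sine network of any size.

If $\mathcal R_2\le1$ and both corrections have values and first derivatives bounded by $K\ge1$, differentiating (1) gives admissibility with $L=CK$, where $C$ is independent of $T$. Bounds on the network weights therefore impose a bound on $L$ for a given architecture.

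The learned margin $M(s)$ is the log-sum-exp, with parameter $\beta$, of $N$ sampled values $((\hat\delta_i-\hat\delta_j)^2+\varepsilon^2)^{1/2}$, minus $\Delta_{\max}$. The sampling step is $h_t$. We use only that $M$ is continuous and that $M+\Delta_{\max}$ exceeds the sampled maximum of $d$ by an amount in $[0,\varepsilon+\beta^{-1}\log N]$. Any zero $b$ of $M$ is called a *learned CCT*.

Set
$$
S=T-\frac{\log L}{\lambda},\qquad w_\pm=\frac{V_\pm S}{L},\qquad
w=w_-+w_+,\qquad b_0=\frac{w_- -w_+}{2}.
$$
Asymptotic statements refer to an arbitrary sequence along which
$$
S\to\infty,\qquad S/L\to0,\qquad h_t+\varepsilon+\beta^{-1}\log N\to0. \tag{2}
$$
The last limit may be arbitrarily slow. The first two hold, for example, for $L=T^2$ and for $L=e^{a\lambda T}$ with $0<a<1$. Since $e^{-\lambda T}\le1/L=o(w)$, a learned CCT $b$ equals its own signed error up to $o(w)$.

## 4 Residual Floor and Boundary Bias

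**Theorem 1 (Sharp residual floor).** *Assume (A1)–(A3) and (2).*

*(a) Every sequence of admissible surrogates satisfies*
$$|\psi(0)|\,\mathcal R_2+2\kappa\,\mathcal R_3\ge(1-o(1))\,w.$$

*(b) If $\mathcal R_2=o(w)$ and $\mathcal R_3=O(w)$, then a learned CCT eventually exists, and every learned CCT $b$ satisfies*
$$\kappa\,\mathcal R_3\ge \frac w2+|b-b_0|-o(w).$$

*(c) For every prescribed $b=O(w)$ there are admissible ES-PINNs with $\mathcal R_2=o(w)$, with all learned CCTs equal to $b+o(w)$, and with*
$$\kappa\,\mathcal R_3=\frac w2+|b-b_0|+o(w).$$

With negligible fault-on residual, the least post-clearing residual is therefore asymptotic to $(V_-+V_+)S/(2\kappa L)$. Every surrogate attaining it has
$$|b|=\left(\frac{|V_+-V_-|}{V_++V_-}+o(1)\right)\kappa\,\mathcal R_3.$$
When $V_+\ne V_-$, the linear dependence of CCT error on residual cannot be improved even for optimal surrogates. The same bias appears under the training objective.

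**Theorem 2 (Least loss and bias of its minimizers).** *Assume (A1)–(A3), (2), and $S^{3/2}/L\to0$. Let $\mathcal J^*$ be the infimum of $\mathcal J$ over admissible surrogates, or over admissible ES-PINNs.*

*(a) In either case, $\mathcal J^*=(1+o(1))\,w^3/(12\chi^2)$.*

*(b) If admissible surrogates satisfy $\mathcal J\le(1+o(1))\mathcal J^*$, then a learned CCT eventually exists, and every learned CCT satisfies*
$$
b=\frac{V_- -V_+}{2L}\left(T-\frac{\log L}{\lambda}\right)+o(S/L). \tag{3}
$$

*(c) Admissible surrogates with a learned CCT $b=o(w)$ have $\mathcal J\ge(1-o(1))(w_-^3+w_+^3)/(3\chi^2)$. Admissible ES-PINNs attain this bound.*

The fault and the loss weights enter the least loss through $\chi$, but they are absent from the leading term of (3). Removing the bias within the surrogate multiplies the least loss by $4(V_-^3+V_+^3)/(V_-+V_+)^3\in[1,4)$. Alternatively, subtracting $b_0$ from a minimizer's prediction leaves an error $o(S/L)$.

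**Corollary 3 (Floor at every Lipschitz bound).** *Under (A1)–(A3) there are $c,C>0$ such that, for all $L\ge1$ and $T>s_1$, every admissible surrogate satisfies*
$$\mathcal R_2+\mathcal R_3\ge c\min\{1,(S-C)/L\}.$$
*If $S\le-C$, the exact trajectory family is admissible and has zero residual.*

This also limits the range of the theorem of Hao et al. Its small-error hypothesis requires $2(C_2\mathcal R_2+C_3\mathcal R_3)<\Delta_{\max}$. When its trajectory tube contains a neighborhood of $p$, its Gronwall constants satisfy $C_2\ge C_3\ge e^{\lambda T}=Le^{\lambda S}$. By Corollary 3, the hypothesis can then hold only if $S=O(1)$, that is, only if $L\ge ce^{\lambda T}$.

**Corollary 4 (Translation of the learned boundary).** *Let the severity $\alpha$ range over a compact interval, with $f_2$ smooth in $\alpha$ and $f$ independent of $\alpha$. Suppose (A1)–(A3) hold for every $\alpha$, with the same $p$ and $u_\pm$ and with a critical time $t_c^*(\alpha)$ interior to $\mathcal T$. Integrate the residual terms of $\mathcal J$ over $\alpha$, and supervise a fixed finite set of pairs $(\alpha,s)$ off the boundary. In the regime of Theorem 2, admissible asymptotic minimizers that are $C^1$ in all inputs satisfy*
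$$\frac{\widehat{\rm CCT}(\alpha)-t_c^*(\alpha)-b_0}{w}\longrightarrow0\quad\text{in measure},$$
*where $\widehat{\rm CCT}(\alpha)$ is the first zero of the learned margin.*

The proofs are in Appendix A.

## 5 Two-Machine Examples

Consider two machines with equal damping-to-inertia ratios. After rescaling time, their relative angle $\vartheta$ satisfies
$$\ddot\vartheta+D\dot\vartheta=P-\sin(\vartheta+\vartheta_0),\qquad D>0.$$
A lossless line gives $\vartheta_0=0$. Transfer conductance together with unequal inertias gives a nonzero shift of either sign. A mechanical fault raises $P$ to a value above $1$, and clearing restores it.

Take $\Delta_{\max}=\pi$, and let $\mathcal T$ be a sufficiently short interval around the first separatrix crossing. Use $\|x\|^2=\vartheta^2+\iota\sum_i\omega_i^2$, with $\iota>0$ sufficiently small, so that the Lipschitz bound mainly constrains the angle.

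**Proposition 5 (Both signs occur).**

*(a) Let $\vartheta_0=0$ and $0<P<1$, and suppose $u_+$ is not a saddle connection. Then (A1)–(A3) hold and $V_+>V_-$.*

*(b) Fix $D>0$. For sufficiently small $\vartheta_0>0$, and then $P<0$ sufficiently close to zero, (A1)–(A3) hold and $V_+<V_-$.*

In the lossless case (a), the minimizers of Theorem 2 underestimate the CCT. In the lossy case (b), they declare stable an interval of clearing times that lose synchronism. The proof is in Appendix B.

## 6 Conclusion

Exact chaining removes the defects at the switching events, but departure from the controlling saddle imposes a separate cost. Under (A1)–(A3) and (2), this cost is a residual of order $S/L$. In the setting of Theorem 2, minimizing the loss shifts the learned boundary by an explicit amount.

The sharp constants are asymptotic and allow unrestricted width. They concern near-global minimizers of an integrated loss with a fixed set of supervised clearing times. We make no claim about finite collocation, a particular optimizer, or the size of the effect in the two-second benchmarks of Hao et al. Undamped systems and boundaries controlled by periodic orbits remain open.

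## Appendix A Proofs of the Residual Floor and Bias Theorems

The argument has three steps. We bound the cost of delaying one trajectory, show that two intervals of trajectories must be delayed, and construct surrogates that delay essentially no others. Constants $c,C$ do not depend on $T$, $L$, or the surrogate.

**Standard facts and notation.** We use three facts from ODE theory (see Hartman 2002, Chapters IX–X).

- The local stable and unstable manifolds of $p$ are smooth. The latter consists of the points whose backward orbits stay near $p$.
- Since $x^*\to p$ exponentially, $|\psi(t)|\le Ce^{-\lambda t}$. Also $\langle\psi,f(x^*)\rangle=0$.
- On a compact subset of the basin of a hyperbolic sink or hyperbolic attracting periodic orbit, $\sup_{t\ge0}\|D\Phi_t\|$ is bounded. For a periodic orbit, this holds because the return map contracts, so the derivatives of successive return times are summable.

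Split $Df(p)$ into its unstable and stable parts, choose an adapted Euclidean norm on the stable part, and straighten the stable manifold. This gives smooth coordinates $(\xi,\zeta)$ near $p$, with $\xi$ scalar, in which
$$\dot\xi=\tilde\lambda(\xi,\zeta)\,\xi,\qquad \dot\zeta=F(\xi,\zeta),\qquad \tilde\lambda(0)=\lambda,\quad F(0)=0,\quad F_\xi(0)=0.$$
Take $B=\{|\xi|\le\rho,\ |\zeta|\le\rho\}$ with $\rho$ small. On $B$ we then have $\tilde\lambda\ge\lambda/2$, $d<\Delta_{\max}$, and $\langle F_\zeta v,v\rangle\le-\nu|v|^2$ for a fixed $\nu>0$. Orbits leave $B$ only through the faces $\xi=\pm\rho$, and they do so transversally.

Orient $\xi$ and parametrize $u_\pm$ so that $u_\pm$ first leaves $B$ at time $0$ through $\xi=\pm\rho$. Fix $t_1>s_1$ such that $x^*(t)\in\operatorname{int}B$ for all $t\ge t_1$. For a surrogate, put $e=\hat\gamma-\gamma$ and
$$\tau(s)=\inf\{t\in[t_1,T]:y(t,s)\notin\operatorname{int}B\},\qquad\inf\emptyset=\infty.$$
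The exit time $\tau$ is lower semicontinuous. Gronwall's inequality gives $\sup|e|\le C\mathcal R_2\le C\sqrt{\mathcal J}$.

**Lemma A.1 (Cost of a delayed departure).** *Let $t_1<t_0\le T$ and $\tau(s)\ge t_0$. Put $E=|s|+|e(s)|+\min_{j=1,2}\|r_3(\cdot,s)\|_{L^j}$. Then*
$$
\Big|s+\langle\psi(0),e(s)\rangle+\int_s^{t_0}\langle\psi(t),r_3(t,s)\rangle\,dt\Big|\le C\big(e^{-\lambda t_0}+E^2\big).
$$

*Proof.* Let $z=y(\cdot,s)-x^*$. Hard chaining gives
$$z(s)=e(s)+s\,(f_2-f)(\gamma(0))+O(s^2). \tag{4}$$
By Gronwall's inequality, $|z|\le CE$ on $[s,t_1]$.

On $[t_1,t_0]$ both trajectories lie in $B$, so $\dot z=Df(p)z+O(\rho|z|)+r_3$. Integrate the stable component forward from $t_1$ and the unstable component backward from $t_0$. With $W(t)=E+e^{-3\lambda(t_0-t)/4}$, this gives
$$|z(t)|\le CW(t)+C_0\rho\int_{t_1}^{t_0}k(t-t')|z(t')|\,dt'.$$
Here $k(\sigma)=e^{-\nu\sigma}$ for $\sigma\ge0$, $k(\sigma)=e^{\lambda\sigma}$ for $\sigma<0$, and $C_0$ is independent of $\rho$. Since
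$$\int_{t_1}^{t_0}k(t-t')W(t')\,dt'\le(1/\nu+4/\lambda)W(t),$$
taking the supremum of $|z|/W$ gives $|z|\le CW$, provided $\rho$ was chosen small enough.

Now integrate
$$\frac d{dt}\langle\psi,z\rangle=\langle\psi,r_3\rangle+O(e^{-\lambda t}|z|^2)$$
over $[s,t_0]$. The error term contributes $O(E^2+e^{-\lambda t_0})$, and the value at $t_0$ is $O(e^{-\lambda t_0})$. By (4), the value at $s$ is $s+\langle\psi(0),e(s)\rangle+O(E^2)$. ∎

Call a sequence of surrogates *consistent* if $\sup|e|\to0$ and, for every fixed $\ell$,
$$\sup\big\{|y(t+\sigma,s)-\Phi_\sigma y(t,s)|:\ s\in\mathcal T,\ s\le t\le t+\sigma\le T,\ \sigma\le\ell\big\}\to0.$$
The corresponding backward-time statement follows because $\Phi_{-\sigma}$ is Lipschitz.

**Lemma A.2 (Small loss implies consistency).** *Under (2), admissible surrogates are consistent if $\mathcal R_2+\mathcal R_3\to0$ or if $L\mathcal J\to0$.*

*Proof.* The first case follows from Gronwall's inequality.

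In the second case, $\mathcal R_2\to0$, so $\sup|e|\to0$. Extend $y$ by $y(t,s)=\hat\gamma(t)$ for $t<s$. The extension is $L$-Lipschitz in $s$. Suppose the defect in the definition is at least a fixed $\eta>0$ at some $(t,\sigma,s)$. Then it is at least $\eta/2$ at $(t,\sigma,s')$ for all $s'\in\mathcal T$ with $|s'-s|\le c\eta/L$.

For such $s'$, the fault-on part of $[t,t+\sigma]$ has length $O(1/L)$. Its residual relative to $f$ is $r_2+(f_2-f)(\hat\gamma)$, whose integral norm there is $o(1)$. The Gronwall and Cauchy–Schwarz inequalities now give $\|r_3(\cdot,s')\|_{L^2}\ge c\eta$. Hence $\mathcal J\ge c\eta^3/L$, which is eventually false. ∎

**Lemma A.3 (Two delay windows).** *Assume (2) and fix $\eta\in(0,1)$. For a consistent sequence of admissible surrogates, there are eventually points $a_-<a_+$ with the following properties.*

1. *$M<0$ on $[s_0,a_-]$ and $M>0$ on $[a_+,s_1]$.*
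2. *$\tau(a_\pm)\ge T-C_\eta$.*
3. *The intervals $I_-=[a_- -(1-\eta)w_-,\,a_-]$ and $I_+=[a_+,\,a_++(1-\eta)w_+]$ lie in $\mathcal T\cap[-\eta,\eta]$, and $\tau\ge\lambda^{-1}\log L$ on both.*

*Proof.* Choose times $t_\pm$ and $h\in(0,1)$ such that
$$\|u_\pm(t_\pm)-u_\pm(t_\pm-h)\|>(1-\eta/2)V_\pm h. \tag{5}$$
Let $U$ be a small closed sublevel set of a quadratic Lyapunov function at $x_{\rm s}$, with $d<\Delta_{\max}$ on $U$. It is forward invariant and $\Phi_1U\subset\operatorname{int}U$. By consistency, a surrogate trajectory that enters $U$ after clearing stays within $o(1)$ of $U$ from then on.

Choose $\ell>\max|t_\pm|+2$ so that $u_-(\ell)\in\operatorname{int}U$ and $d(u_+)>\Delta_{\max}$ somewhere in $(0,\ell)$. Below we choose small positive constants $\eta_1$, $\eta_2$, and $s_*<\eta$, in that order.

*Step 1: every exit follows a branch.* For small $s_*$, the following eventually holds. If $|s|\le s_*$ and $\tau(s)\le T-\ell$, then $\tau(s)>t_1+\ell$, and for one choice of sign
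$$|y(\tau(s)+\sigma,s)-u_\pm(\sigma)|\le\eta_2\qquad(|\sigma|\le\ell). \tag{6}$$
Otherwise there is a subsequence of violations with $s\to0$. Along it, $y(\cdot,s)\to x^*$ on bounded time intervals, so $\tau(s)\to\infty$. A further subsequence of the exit points converges to a point of $\partial B$. By consistency, the backward orbit of that point stays in $B$, so the point is $u_+(0)$ or $u_-(0)$. Consistency then gives (6), a contradiction.

Call the sign in (6) the *type* of $s$. The exact trajectories for $\pm s_*$ leave $B$ transversally through $\xi=\pm\rho$ in finite time. Hence, eventually, $\pm s_*$ has type $\pm$ and $\tau(\pm s_*)=O(1)$.

*Step 2: the exit time has only small jumps.* Suppose $s$ has a type. Its trajectory lies in $\operatorname{int}B$ on $[t_1,\tau(s)-\eta_1]$. By (6), it lies outside $B$ at time $\tau(s)+\eta_1$. Continuity gives $|\tau(s')-\tau(s)|\le\eta_1$ for all $s'$ near $s$. Their exit points lie on the same side of $B$, so those $s'$ that have a type have the same type as $s$.

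Let $a_+$ be the infimum of the points $a\ge-s_*$ for which all of $[a,s_*]$ has type $+$. Lower semicontinuity gives $\tau(a_+)\le T-\ell$. Thus $a_+$ has a type, which must be $+$, and so $a_+>-s_*$. Moreover $\tau(a_+)\ge T-\ell-1$, since otherwise the interval would extend to the left.

Define $a_-$ symmetrically, starting from $-s_*$. The two intervals have different types, so $a_-<a_+$. This proves property 2.

*Step 3: the exit time changes slowly.* We claim that for $s,s'\in[a_+,s_*]$,
$$|s-s'|\le(1-\eta/2)V_+h/L\quad\Longrightarrow\quad\tau(s')\ge\tau(s)-h. \tag{7}$$
Suppose not. Then some $s''$ between $s$ and $s'$ has $|\tau(s'')-\tau(s)+h|\le\eta_1$. Indeed, if there were none, Step 2 would make $\{\tau>\tau(s)-h\}$ and $\{\tau<\tau(s)-h\}$ a partition of the segment into nonempty relatively open sets.

Evaluate the trajectories for $s''$ and $s$ at $t=\tau(s'')+t_+$. Admissibility and (6) give
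$$(1-\eta/2)V_+h\ \ge\ \|y(t,s'')-y(t,s)\|\ \ge\ \|u_+(t_+)-u_+(t_+-h)\|-C(\eta_1+\eta_2).$$
This contradicts (5) when $\eta_1$ and $\eta_2$ are small.

Iterating (7) from $a_+$ yields
$$\tau(s)\ge T-\ell-2-\frac{L(s-a_+)}{(1-\eta/2)V_+}\qquad(a_+\le s\le s_*).$$
If $s-a_+\le(1-\eta)w_+$, the right side is eventually at least $T-S=\lambda^{-1}\log L$. Since $\tau(s_*)=O(1)$ and $L\to\infty$, the interval $I_+$ ends before $s_*$. The argument for $I_-$ is the same. This proves property 3.

*Step 4: the sign of the margin.* For $s\in[a_+,s_*]$, (6) gives $d>\Delta_{\max}$ on a time interval of fixed length. For $s\in[s_*,s_1]$, the same follows from (A3), compactness, and consistency. Such an interval eventually contains a sampling time, so $M>0$.

For $s\in[-s_*,a_-]$, the surrogate is close to the critical trajectory until $t_1$ and lies in $B$ until $\tau(s)$. It then follows $u_-$ into $U$ and stays near $U$. For $s\in[s_0,-s_*]$, (A2) and compactness bring all exact trajectories into $\operatorname{int}U$ by a common time, and the surrogate follows them. In both cases $d\le\Delta_{\max}-c$ throughout, so eventually $M<0$. ∎

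**Lemma A.4 (Sensitivity past the saddle).** *For $Z=(\xi,\zeta)$ in a sufficiently small box around $p$ and all $t\ge0$,*
$$\|\partial_\zeta\Phi_t(Z)\|\le C,\qquad\|\partial_\xi\Phi_t(Z)\|\le Ce^{\lambda t},$$
$$\|\xi\,\partial_\xi\Phi_t(Z)\|\le V_\pm/\lambda+C|Z-p|\qquad\text{if }\pm\xi\ge0.$$
*Until the orbit leaves $B$, it satisfies $c|\xi|e^{\lambda t}\le|\xi(t)|\le C|\xi|e^{\lambda t}$.*

*Proof.* By continuity we may assume $\xi\ne0$. Before exit, $\int|\xi(t)|dt\le2\rho/\lambda$ and $\frac d{dt}|\zeta|\le-\nu|\zeta|+C|\xi(t)|$. Hence $\int|\tilde\lambda-\lambda|\,dt\le C$, which proves the last assertion.

A variation $(v_1,v_2)$ of the coordinates $(\log|\xi|,\zeta)$ satisfies
$$\dot v_1=\xi(t)\tilde\lambda_\xi v_1+\tilde\lambda_\zeta v_2,\qquad
\dot v_2=\xi(t)F_\xi v_1+F_\zeta v_2.$$
Choose $K\ge1$ with $K\nu\ge\sup_B|\tilde\lambda_\zeta|$. Then $\mathcal N=|v_1|+K|v_2|$ obeys $\dot{\mathcal N}\le C|\xi(t)|\mathcal N$ almost everywhere, so $\mathcal N\le C\mathcal N(0)$. This bounds $\partial_\zeta\Phi_t$ before exit.

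For $\partial_\xi\Phi_t$, start from $(v_1,v_2)=(1/\xi,0)$. Then $|v_1|\le C/|\xi|$, and the second equation gives $|v_2|\le C|\xi(t)/\xi|$. The variation of $\xi(t)$ is $\xi(t)v_1$, so the whole variation is at most $C|\xi(t)/\xi|\le Ce^{\lambda t}$.

As $Z\to p$, the exit point tends to $u_\pm(0)$, since every limit point has its backward orbit in $B$. By (A2) and (A3), $D\Phi_t$ is bounded near these two points uniformly in $t\ge0$. The first two estimates therefore persist after exit.

Finally, the identity $D\Phi_t(Z)f(Z)=f(\Phi_tZ)$ reads
$$\tilde\lambda(Z)\,\xi\,\partial_\xi\Phi_t=f(\Phi_tZ)-\partial_\zeta\Phi_t\,F(Z).$$
Let $Z'$ be the point of the local unstable manifold with the same $\xi$. The first estimate gives $\|\Phi_tZ-\Phi_tZ'\|\le C|Z-p|$, and thus $\|f(\Phi_tZ)\|\le V_\pm+C|Z-p|$. Since $|F(Z)|+|\tilde\lambda(Z)-\lambda|\le C|Z-p|$, the third estimate follows. ∎

In particular, the exact trajectory for small $s>0$ leaves $B$ at time $\lambda^{-1}\log(1/s)+O(1)$ and then follows $u_+$ across the threshold. The finite-horizon CCT is therefore $O(e^{-\lambda T})$.

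**Lemma A.5 (Matching construction).** *Assume (2). Fix $\eta\in(0,1)$ and a smooth vector function $\varphi$, compactly supported in $(0,\infty)$, with $\int\langle\psi,\varphi\rangle dt=1$. Let $b=O(w)$, and let $I$ be the smallest interval containing $0$ and $[b-(1+\eta)w_-,\,b+(1+\eta)w_+]$. Eventually there is a smooth surrogate with $\sup\|\partial_sy\|<L$ such that*
$$r_2=0,\qquad r_3(t,s)=\theta(s)\varphi(t),\qquad|\theta(s)|\le|s|+o(w).$$
*The function $\theta$ vanishes outside an $o(w)$-neighborhood of $I$, and every learned CCT equals $b+o(w)$. Each such surrogate is a $C^1$ limit of ES-PINNs.*

*Proof. Step 1: an effective clearing time.* Put
$$k_\pm=\frac{\lambda L}{(1+\eta/2)V_\pm},\qquad m_*=\frac{e^{-\lambda T}}S,\qquad s_\flat=\frac{\sqrt S}L,$$
$$m_0(s)=m_*\big(e^{k_+(s-b)}-e^{-k_-(s-b)}\big).$$
Let $m(s)$ be the point of $[\min(s,-s_\flat),\max(s,s_\flat)]$ nearest to $m_0(s)$. Then $|m(s)-s|\le|s|+s_\flat$, and $s_\flat=o(w)$.

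At $s=b\pm(1+\eta)w_\pm$ we have $\pm m_0\ge e^{cS}/(2SL)\gg w$. Beyond these points $m_0'\ge1$. Hence $m(s)=s$ outside the $s_\flat$-neighborhood of $I$.

On each smooth piece, $m$ equals $m_0$, or a constant, or $s$ with $|s|\ge s_\flat$. Differentiating $m_0$ and using $k_\pm s_\flat\to\infty$, we obtain
$$|m'|\le k_\pm|m|+CLm_*\qquad\text{where }\pm m\ge0. \tag{8}$$
Since $e^{-\lambda T}=Sm_*=o(s_\flat)$, we also have
$$|m(s)|=O(e^{-\lambda T})\quad\Longrightarrow\quad|s-b|=O(L^{-1}\log S)=o(w). \tag{9}$$
Mollify $m$ with a sufficiently narrow even kernel. These properties persist, after enlarging $C$ and the $o(w)$ terms.

*Step 2: steering.* Fix a large $t_2>t_1$ beyond the support of $\varphi$. Let $X(t;s,\theta)$ solve $\dot X=f(X)+\theta\varphi(t)$ with $X(s)=\gamma(s)$, and set $G(s,\theta)=\xi(X(t_2;s,\theta))$ near the origin.

At $x^*(t_2)$, the gradient of $\xi$ is a multiple $c_0\psi(t_2)$. Pairing the variational equations with $\psi$ gives
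$$G(0,0)=0,\qquad\partial_sG(0,0)=\partial_\theta G(0,0)=c_0,$$
and $c_0>0$ by our orientation. The implicit-function theorem gives a smooth $\Theta$ with $G(s,\Theta(s,m))=G(m,0)$. Since $\Theta(s,s)=0$ and $\partial_m\Theta(0,0)=1$,
$$\Theta(s,m)=(m-s)\big(1+O(|s|+|m|)\big).$$
Fix a small $s_\sharp>0$. Put $\theta(s)=\Theta(s,m(s))$ for $|s|\le s_\sharp$, and $\theta(s)=0$ otherwise. Define $\hat\gamma=\gamma$ and $y(t,s)=X(t;s,\theta(s))$. The assertions about the residuals and $\theta$ follow from Step 1. By (8), also $\theta'=O(S)$.

*Step 3: admissibility.* For $t\le t_2$ we have $\|\partial_sy\|=O(S)=o(L)$. For $|s|\ge s_\sharp$ the trajectories are exact and start in a compact subset of the attracting basins, so $\|\partial_sy\|=O(1)$.

In the remaining region, $y=\Phi_{t-t_2}Z(s)$ with $Z(s)=(\xi(s),\zeta(s))$, where $\xi(s)=G(m(s),0)$ and $\zeta'=O(S)$. From (8),
$$|\xi'|\le(1+Cs_\sharp)k_\pm|\xi|+CLm_*\qquad\text{where }\pm\xi\ge0.$$
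Lemma A.4 gives
$$\|\partial_sy\|\le(1+Cs_\sharp)\,k_\pm\Big(\frac{V_\pm}\lambda+C'|Z-p|\Big)+CLm_*e^{\lambda T}+O(S),$$
with $C'$ independent of $t_2$. The last two terms are $O(L/S+S)=o(L)$. Choosing $t_2$ large and then $s_\sharp$ small makes the first term at most $L(1+\eta/4)/(1+\eta/2)$. Thus eventually $\sup\|\partial_sy\|<L$.

*Step 4: the learned CCT.* The sequence is consistent because $\mathcal R_3=O(w)$. Apply Lemma A.3 with tolerance $s_\sharp$. All zeros of $M$ lie between $a_-$ and $a_+$, and $\tau(a_\pm)\ge T-C$. Lemma A.4 then gives $|m(a_\pm)|=O(e^{-\lambda T})$, so $a_\pm=b+o(w)$ by (9).

*Step 5: realization by networks.* Restore the mean angle by integrating its equation exactly, which adds no residual. Since $\varphi$ vanishes near time $0$ and $\theta$ is supported where $|s|=O(w)$, the surrogate is exact near the clearing event. Hence $y-\Pi_3$ vanishes there to at least second order. The gate $g_3$ is $\sigma^2$ times a positive smooth function. Therefore
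$$A_3=\Pi_3-x_{\rm bd}+(y-\Pi_3)/g_3$$
extends smoothly across the event and reproduces $y$ in (1). The same formula gives a smooth $A_2$ that reproduces $\gamma$.

Trigonometric polynomials are one-hidden-layer sine networks, and they approximate smooth functions in $C^1$ on compact sets. The chained surrogate depends continuously on $(A_2,A_3)$ in $C^1$. ∎

For each fixed $T$ and $L$, a sufficiently close ES-PINN remains admissible and has arbitrarily close values of $\mathcal R_2$, $\mathcal R_3$, and $\mathcal J$. Its margin keeps the same strict signs outside an $o(w)$-neighborhood of $b$. It therefore suffices to prove the upper bounds for the surrogates of Lemma A.5.

**Proof of Theorem 1.** For (a), we may pass to a subsequence and assume $\mathcal R_2+\mathcal R_3=O(w)$. Apply Lemmas A.2 and A.3 with a small $\eta$, and then Lemma A.1 with $t_0=\lambda^{-1}\log L$.

For $s\in I_-\cup I_+$ we get $|s|\le O(w)+Cs^2$. Since $|s|\le\eta$, this forces $|s|=O(w)$. Using $1/L=o(w)$ and $\sup_{t\ge s}|\psi|\le\kappa+C|s|$, the same lemma gives
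$$|s+\langle\psi(0),e(s)\rangle|\le\kappa\mathcal R_3+o(w). \tag{10}$$
Let $s_-$ and $s_+$ be the outer endpoints of $I_-$ and $I_+$. The equation $\dot e=f_2(\hat\gamma)-f_2(\gamma)+r_2$ gives $|e(s_+)-e(s_-)|\le\mathcal R_2+O(w^2)$. Applying (10) at both endpoints,
$$(1-\eta)w\le s_+-s_-\le|\psi(0)|\mathcal R_2+2\kappa\mathcal R_3+o(w).$$
Letting $\eta\to0$ proves (a).

For (b), $e=o(w)$, so (10) gives $|s_\pm|\le\kappa\mathcal R_3+o(w)$. The margin has a zero, and every zero $b$ lies in $(a_-,a_+)$. Thus $s_+\ge b+(1-\eta)w_+$ and $-s_-\ge(1-\eta)w_- -b$. Now let $\eta\to0$ and use
$$\max\{b+w_+,\ w_- -b\}=w/2+|b-b_0|.$$

For (c), concentrate $\varphi$, in the direction of $\psi$, near a positive time at which $|\psi|$ is close to $\kappa$. This allows $\|\varphi\|_{L^1}\le(1+\eta)/\kappa$. Lemma A.5 gives
$$\kappa\mathcal R_3\le(1+\eta)\big(w/2+|b-b_0|+\eta w\big)+o(w).$$
Let $\eta\to0$ sufficiently slowly along the sequence. Part (b) supplies the reverse inequality. ∎

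**Proof of Theorem 2.** For the upper bounds, take $b=b_0$ or $b=0$ in Lemma A.5, with $\varphi$ close to $\psi/\chi^2$ in $L^2(0,\infty)$. In both cases $0\in[b-w_-,b+w_+]$. The data term eventually vanishes, because $I$ shrinks to $0$. A diagonal choice of $\eta$ and $\varphi$ gives
$$\chi^2\mathcal J\le(1+o(1))\int_{b-w_-}^{b+w_+}s^2\,ds.$$
The integral equals $w^3/12$ for $b=b_0$ and $(w_-^3+w_+^3)/3$ for $b=0$.

For the lower bounds we may assume $\mathcal J=O(w^3)$. Then $L\mathcal J=O(S^3/L^2)\to0$, so Lemmas A.2 and A.3 apply. Also $\sup|e|=O(w^{3/2})=o(w)$.

Let $R(s)=\|r_3(\cdot,s)\|_{L^2}$ and $s\in I_-\cup I_+$. If $\chi R(s)<|s|$, then $E\le C|s|+o(w)$ in Lemma A.1. The Cauchy–Schwarz inequality then gives $|s|\le\chi R(s)+Cs^2+o(w)$. In every case, therefore,
$$\chi R(s)\ge(1-C\eta)|s|-o(w),$$
with $C$ independent of $\eta$. Taking $L^2$ norms over the two disjoint intervals,
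$$\chi\sqrt{\mathcal J}\ge(1-C\eta)\Big(\int_{I_-\cup I_+}s^2ds\Big)^{1/2}-o(w^{3/2}). \tag{11}$$

On an interval of length $l$ and midpoint $a$, the integral of $s^2$ is $l^3/12+la^2$. Every learned CCT satisfies $a_-<b<a_+$. Thus (11) first shows that $b=O(w)$. Letting $\eta\to0$, it then gives $\chi^2\mathcal J\ge Q(b)-o(w^3)$, where
$$Q(b)=\frac{w_-^3+w_+^3}{12}+w_+\max\Big\{b+\frac{w_+}2,0\Big\}^2+w_-\max\Big\{\frac{w_-}2-b,0\Big\}^2.$$
The function $Q$ is convex. The interval $[-w_+/2,w_-/2]$ contains $0$ and $b_0$ in its interior, and on this interval
$$Q(b)=\frac{w^3}{12}+w(b-b_0)^2.$$
Hence $b_0$ is the unique global minimizer of $Q$, which proves (a).

The rescaled function $z\mapsto Q(wz)/w^3$ does not depend on $T$ or $L$. So $Q(b)\le(1+o(1))w^3/12$ forces $b=b_0+o(w)$, which proves (b). Finally, $Q(0)=(w_-^3+w_+^3)/3$ proves (c). ∎

**Proof of Corollary 3.** Suppose the inequality fails with $c=1/n$ and $C=n$ for every $n$. Along the resulting sequence, $S>n$ and
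$$\mathcal R_2+\mathcal R_3<n^{-1}\min\{1,S/L\}.$$
These surrogates are also admissible for $L'=\max\{L,\sqrt n\,S\}$. The corresponding $S'$ satisfies $S'/S\to1$ and $S'/L'\to0$. Theorem 1(a), in which the margin parameters play no role, gives
$$\mathcal R_2+\mathcal R_3\ge cS/L'\ge cn^{-1/2}\min\{1,S/L\}.$$
This is a contradiction for large $n$.

For the exact family, Lemma A.4 near $s=0$ and the basin bound elsewhere give $\|\partial_sx\|\le Ce^{\lambda T}=CLe^{\lambda S}$. This is at most $L$ when $S$ is sufficiently negative. ∎

**Proof of Corollary 4.** Transversality and uniqueness of the critical time make $t_c^*(\alpha)$ smooth. Moving the time origin to $t_c^*(\alpha)$ changes $S$ by $O(1)$, and hence $w_\pm$ by a factor $1+o(1)$.

Choose $\varphi$ as a normalized smooth cutoff of $\psi(\cdot;\alpha)$. Steps 1–3 and 5 of Lemma A.5 then depend smoothly on $\alpha$, and their constants are uniform by compactness. The least integrated loss is therefore at most $(1+o(1))w^3\int j(\alpha)\,d\alpha$, where $j(\alpha)=1/(12\chi(\alpha)^2)$.

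Let $\mathcal J(\alpha)$ be the residual loss of an asymptotic minimizer at severity $\alpha$. Theorem 2(a) gives $\liminf\mathcal J(\alpha)/w^3\ge j(\alpha)$ for every $\alpha$. By dominated convergence, the negative part of $\mathcal J(\alpha)/w^3-j(\alpha)$ tends to zero in $L^1$. The integral upper bound then gives the same for the positive part.

Every subsequence thus has a further subsequence along which Theorem 2(b) applies for almost every $\alpha$. This proves convergence in measure. ∎

## Appendix B Proof of the Two-Machine Proposition

The mean speed obeys a stable linear equation driven by $\vartheta$, so it suffices to check (A1)–(A3) in the $(\vartheta,\dot\vartheta)$ plane. The sink and saddle are at
$$\vartheta_{\rm s}=\arcsin P-\vartheta_0,\qquad\vartheta_{\rm u}=\pi-\arcsin P-\vartheta_0.$$
After clearing, the energy $\dot\vartheta^2/2-P\vartheta-\cos(\vartheta+\vartheta_0)$ decreases.

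*The crossing.* Energy increases backward along the stable separatrix that approaches the saddle from the left. That separatrix is therefore the graph of a positive speed over $[\vartheta_{\rm s},\vartheta_{\rm u})$. The fault-on orbit starts below this graph. Since the fault-on power exceeds $1$, the orbit reaches $\vartheta_{\rm u}$ with positive speed, so it crosses the graph. The crossing is transverse because $f_2-f$ is vertical and nonzero. This proves (A1).

*The branches in case (a).* Here $\vartheta_{\rm u}<\pi$, and the potential at $-\pi$ exceeds the saddle energy. Thus $u_-$ stays in $|\vartheta|<\pi$ and converges to the sink. The branch $u_+$ cannot stop before $\vartheta_{\rm s}+2\pi$, so it crosses $\pi$.

Speeds are bounded, and neither branch is a saddle connection. By the Poincaré–Bendixson theorem on the cylinder, $u_+$ converges to a sink or a periodic orbit. Any periodic orbit is hyperbolic and attracting, because the divergence is $-D$. Nearby clearing times follow these branches into the same open basins. Hence (A2) and (A3) hold for short $\mathcal T$.

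*The branches in case (b).* At $P=0$, dissipation sends the two branches to the adjacent sinks, and $\inf(\vartheta+\vartheta_0)>-\pi$ along $u_-$. For small $\vartheta_0>0$, the closure of $u_-$ therefore lies in $|\vartheta|<\pi$, while $u_+$ crosses $\pi$. These properties persist for small $|P|$, which gives (A2) and (A3) as before.

*The peak speeds.* Let $z=|\vartheta-\vartheta_{\rm u}|$, and let $v_\pm(z)$ be the angular speed on the first monotone swing of $u_\pm$. Then
$$\tfrac12(v_\pm^2)'=\sqrt{1-P^2}\,\sin z\pm P(1-\cos z)-Dv_\pm,$$
and so
$$\tfrac12(v_+^2-v_-^2)'=2P(1-\cos z)-D(v_+-v_-).$$
For $P>0$, the right side is positive wherever $v_+\le v_-$ and $0<z<2\pi$. The difference vanishes at $z=0$. Hence $v_+>v_-$ throughout the first swing of $u_-$.

That swing either converges to the bottom of the potential well or passes through it. In the latter case, dissipation makes all later speeds smaller than the speed at that passage. So $u_-$ attains its peak angular speed on its first swing, and $u_+$ has a strictly larger one. In case (b), the same argument applies with the branches exchanged.

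Finally, $f$ is bounded on both branches, so $V_\pm$ converge to these peak angular speeds as $\iota\to0$. The strict inequalities therefore hold for small $\iota>0$. ∎

## References

Chiang, H.-D.; Hirsch, M. W.; and Wu, F. F. 1988. Stability regions of nonlinear autonomous dynamical systems. *IEEE Transactions on Automatic Control* 33(1): 16–27.

Fisher, M. W. 2025. Computing safety margins of parameterized nonlinear systems for vulnerability assessment via trajectory sensitivities. arXiv:2501.07498.

Hao, B.; Hu, C.; Zhong, M.; and Wang, R. 2026. Event-structured physics-informed neural networks for differentiable critical clearing boundaries. arXiv:2607.27681.

Hartman, P. 2002. *Ordinary Differential Equations*. 2nd edition. SIAM.

Hillebrecht, B.; and Unger, B. 2022. Certified machine learning: A posteriori error estimation for physics-informed neural networks. In *International Joint Conference on Neural Networks*.

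Palmer, K. J. 1984. Exponential dichotomies and transversal homoclinic points. *Journal of Differential Equations* 55(2): 225–256.

Raissi, M.; Perdikaris, P.; and Karniadakis, G. E. 2019. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *Journal of Computational Physics* 378: 686–707.

Rohrhofer, F. M.; Posch, S.; Gößnitzer, C.; and Geiger, B. C. 2023. On the role of fixed points of dynamical systems in training physics-informed neural networks. *Transactions on Machine Learning Research*. arXiv:2203.13648.

Salmona, A.; De Bortoli, V.; Delon, J.; and Desolneux, A. 2022. Can push-forward generative models fit multimodal distributions? In *Advances in Neural Information Processing Systems* 35.
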